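\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\scp}[2]{\langle{#1},{#2}\rangle}
\newcommand{\mleq}{\preccurlyeq}
\newcommand{\mgeq}{\succcurlyeq}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spn}{span}

\title{Transpose-free Krylov methods with limited memory and precision stagnate where random descent converges}
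\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear systems of dimension $d$ and condition number $\kappa$ when the transpose is unavailable, only $s$ vectors can be stored, and each evaluation of the matrix has an error of relative size $\eta$. Lorenz, Schneppe and Tondji found examples in which CGS and TFQMR fail while random descent succeeds. We prove that, under worst-case errors, failure cannot be avoided by any transpose-free Krylov method, however it chooses its coefficients. If $s\log(1/\eta)\le c\,d\log\kappa$, there is an explicit matrix on which every such method needs $\kappa^{cd/s}$ evaluations to halve the residual. If $s\log^2(1/\eta)\le c\,d\log^2\kappa$, every such method can be made to stagnate forever. The first bound extends to methods that also draw $s$ random vectors, and for these its threshold is sharp up to the constant. Random descent, in contrast, converges linearly with four vectors and logarithmically many digits. For bounded $\kappa$, the number of random directions it uses is optimal up to a factor $O(\log(1/\eta))$.
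\end{abstract}

\noindent\textbf{Key words.} transpose-free methods, limited memory, inexact matrix-vector products, random descent, lower bounds

\noindent\textbf{AMS subject classifications.} 65F10, 65G50, 68Q17, 68W20

\section{Introduction}
\label{sec:intro}

\subsection{Problem statement}
\label{sec:problem}

Our subject is the linear system
\begin{equation}\label{eq:system}
Av=b
\end{equation}
with invertible $A\in\RR^{d\times d}$ and $\norm{b}=1$, which is the square case of the least squares problem. It is to be solved under three restrictions:
\begin{itemize}
\item The map $A$ can be evaluated, but $A^T$ cannot.
\item At most $s$ vectors of length $d$ can be kept from one step to the next.
\item Evaluations are inexact. For an input $x$ we receive some $w$ with
\begin{equation}\label{eq:error}
\norm{w-Ax}\le\eta\norm{A}\norm{x}.
\end{equation}
\end{itemize}
The first two restrictions are those of Lorenz, Schneppe and Tondji~\cite{lst}. The third is the usual normwise model of a computed matrix-vector product. All other operations are exact.

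The established solvers for this setting are CGS~\cite{cgs}, TFQMR~\cite{tfqmr}, Bi-CGSTAB~\cite{bicgstab}, IDR~\cite{idr} and restarted GMRES~\cite{gmres}. For $\eta=0$ the first four terminate after at most $2d$ evaluations unless they break down. The alternative proposed in~\cite{lst} is random descent, stated in Algorithm~\ref{alg:rd} with inexact evaluations. It was reliable in the experiments of~\cite{lst}, whereas CGS and TFQMR often ended with a residual larger than the initial one. This raises the question whether some better Krylov method has a convergence guarantee under the same restrictions.

\begin{algorithm}[htb]
\caption{Random descent (RD) with inexact evaluations}
\label{alg:rd}
\begin{algorithmic}
\STATE set $v^0=0$
\FOR{$k=0,1,2,\dots$}
\STATE evaluate $A$ at $v^k$ and subtract $b$ to get $\tilde r$
\STATE draw $x\sim\cN(0,I_d)$ and evaluate $A$ at $x$ to get $\tilde a$
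\STATE set $v^{k+1}=v^k+\tau_kx$ with $\tau_k=-\scp{\tilde r}{\tilde a}/\norm{\tilde a}^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

To answer the question for all methods at once, we keep track only of the span $V_k$ of the stored vectors. This gives Algorithm~\ref{alg:general}.

\begin{algorithm}[htb]
\caption{A general method with $s$ vectors}
\label{alg:general}
\begin{algorithmic}
\STATE set $V_0=\RR b$ and $v^0=0$
\FOR{$k=0,1,2,\dots$}
\STATE get a new vector $w$ in one of two ways:
\STATE \quad (E) choose $x\in V_k$ and evaluate $A$ at $x$, subject to~\eqref{eq:error}
\STATE \quad (R) draw a random direction $w\sim\cN(0,I_d)$, independently of the past
\STATE choose a subspace $V_{k+1}\subset V_k+\RR w$ with $b\in V_{k+1}$ and $\dim V_{k+1}\le s$
\STATE choose an iterate $v^{k+1}\in V_{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

All choices in Algorithm~\ref{alg:general} are unrestricted. They may depend on the whole history, on additional randomness, and even on the entries of $A$. We call a method that never uses (R) a \emph{Krylov method with $s$ vectors}. This class contains the five solvers above, since their shadow vectors only affect coefficients. It also contains their variants with look-ahead, residual replacement, deflated restarts or polynomial preconditioning, as long as the storage bound is respected. RD is a method with four vectors, namely $b$, $v^k$, $\tilde r$ and $x$.

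We show that the answer to the question is no. The idea is as follows. Our matrix acts on vector-valued trigonometric polynomials almost like multiplication by $z$. For exact multiplication by $z$ no Krylov method makes progress, because $1-zp(z)$ has mean value one on the unit circle for every polynomial $p$. So a method has to exploit the tiny difference between the two maps. We hide this difference under an error which, at every point of the circle, is almost orthogonal to all stored vectors. Such an error cannot be cancelled.

\subsection{Related work}
\label{sec:related}

Faber and Manteuffel~\cite{fm} showed that optimal Krylov methods with short recurrences exist only for special matrices. Their theorem does not exclude short recurrences that converge without being optimal, and the methods above are of this kind. For the cyclic shift, GMRES needs $d$ steps~\cite{nrt}. Derezi\'nski, Epperly and Meyer~\cite{dem} extended this bound to all randomized transpose-free algorithms; see also Halikias, Hochstenbach and Townsend~\cite{hht}. Chen et al.~\cite{cemmu} determined the transpose-free complexity for normal matrices whose spectrum avoids a sector. These lower bounds allow exact evaluations and unlimited storage, so they cannot exceed $d$.

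In floating-point arithmetic, GMRES with a fully stored basis is backward stable~\cite{prs}. For BiCG there are residual bounds in terms of quantities computed during the run~\cite{ty}. The theory of inexact Krylov methods~\cite{ss,es} bounds the gap between true and computed residuals, but does not guarantee that short recurrences converge on general matrices. For symmetric matrices, Greenbaum~\cite{greenbaum} showed that a perturbed Lanczos run is an exact run on a larger matrix. Musco, Musco and Sidford~\cite{mms} bounded from below the degree of the polynomials in her convergence estimate, and noted that this is not a lower bound for the algorithm. Lower bounds for general algorithms with limited memory are known for nonlinear oracles~\cite{mssv,yb}. We know of no published lower bound that is superlinear in $d$ for all Krylov methods with $s$ vectors.

We use several known ideas. Our test matrix is a weighted cyclic shift, a standard example of a matrix with large pseudospectra~\cite{te}. Lemma~\ref{lem:error} uses the minimum phase property of multivariate prediction polynomials~\cite{whittle}. A trade between block size and word length, as in Theorem~\ref{thm:upper}, occurs in the block Krylov solver of Peng and Vempala~\cite{pv}. The determinant count in our proof of that theorem resembles data-rate arguments in control~\cite{ne}. Section~\ref{sec:forever} uses Greenbaum's comparison in the opposite direction, together with a resisting oracle in the sense of Nemirovsky and Yudin~\cite{ny}.

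\subsection{Contribution}
\label{sec:contribution}

Let $\kappa\ge4$ and $\eta\le c/\kappa$, where $c$ and $C$ denote positive absolute constants.
\begin{itemize}
\item If $s\log(1/\eta)\le c\,d\log\kappa$, there is a matrix with condition number $\kappa$ on which admissible errors make every Krylov method with $s$ vectors stagnate for $\kappa^{cd/s}$ evaluations. This follows from our main result, Theorem~\ref{thm:main}, which also bounds the progress due to random directions.
\item For methods that draw $s$ random directions, the threshold is sharp up to the constant. If $s\log(1/\eta)\ge C\,d\log\kappa$ and $\eta$ is polynomially small, such a method can solve any problem with $O(\log(1/\eta))$ evaluations (Theorem~\ref{thm:upper} and Corollary~\ref{cor:threshold}).
\item If $16(s+1)\log^2(2/\eta)\le d\log^2\kappa$, every Krylov method with $s$ vectors can be made to stagnate forever (Theorem~\ref{thm:forever}).
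\item RD keeps its linear rate as soon as $\eta\le1/(5\kappa^2\sqrt d)$ (Theorem~\ref{thm:rd}). For bounded $\kappa$ and memory below the threshold, up to $\eta^{-4}$ evaluations reduce the number of random directions needed by at most a factor $O(\log(1/\eta))$ (Example~\ref{ex:directions}).
\end{itemize}
The lower bounds concern the worst errors allowed by~\eqref{eq:error}. Section~\ref{sec:comparison} discusses this and the other limitations.

\section{Notation and basic results}
\label{sec:notation}

A \emph{problem} is a pair $(A,b)$ as in~\eqref{eq:system}, and $\cond(A)=\norm{A}\norm{A^{-1}}$. The Euclidean and spectral norms are $\norm{\cdot}$, but we write $|\cdot|$ for the Euclidean norm of values and coefficients of polynomials. Complex inner products are conjugate linear in the first argument, $V_\CC$ is the complexification of $V$, and $\mgeq$ is the Loewner order. The unit circle is $\TT$, and $\int_\TT$ is the mean value over it. The error of an evaluation may depend on everything that has happened so far, but not on future random directions. In probabilistic statements all choices are Borel measurable.

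We now define the test matrix. For $\kappa\ge4$ put $\rho=\sqrt\kappa\ge2$. For positive integers $n,q$ let $\cL$ be the space of Laurent polynomials
\[
v(z)=\sum_{j=-n}^{n-1}v_jz^j,\quad v_j\in\RR^q,\qquad\text{with norm}\qquad
\norm{v}^2=\sum_{j=-n}^{n-1}\rho^{2|j|}|v_j|^2 .
\]
We identify $\cL$ with $\RR^{2nq}$ through the orthonormal basis $\rho^{-|j|}z^je_i$. Let $A_{n,q}$ shift the coefficients cyclically, so that $(A_{n,q}v)_{j}=v_{j-1}$ with indices modulo $2n$.

\begin{lemma}\label{lem:shift}
The matrix $A=A_{n,q}$ satisfies $A^{2n}=I$, $\norm{A}=\norm{A^{-1}}=\rho$ and
\begin{equation}\label{eq:wrap}
|(Av)(z)-zv(z)|\le2\rho^{1-n}\norm{v}\qquad\text{for } v\in\cL,\ z\in\TT .
\end{equation}
\end{lemma}
\begin{proof}
The first claim is clear. The matrix permutes the orthonormal basis and multiplies by $\rho$ for $j\ge0$ and by $\rho^{-1}$ for $j<0$. Finally, $(Av)(z)-zv(z)=v_{n-1}(z^{-n}-z^n)$ and $|v_{n-1}|\le\rho^{1-n}\norm{v}$.
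\end{proof}

With exact evaluations, the solution $A^{2n-1}b$ is therefore found by a Krylov method with two vectors.

\begin{remark}\label{rem:padding}
A lower bound for $(A_{n,q},b)$ carries over to every dimension $d\ge2nq$. Use the problem $(A_{n,q}\oplus I,\,b\oplus0)$, which has the same condition number. Answer an evaluation at $(x,x')$ by $(w,x')$, where $w$ is the answer for $x$. Projection onto the first summand turns a method with $s$ vectors into such a method on $\cL$ and does not increase residuals. The second components of the random directions count as additional randomness of the projected method.
\end{remark}

\section{Convergence results}
\label{sec:convergence}

\subsection{Random descent}
\label{sec:rd}

We first check that the linear rate of RD from~\cite{lst} survives inexact evaluations.

\begin{theorem}\label{thm:rd}
Let $\cond(A)\le\kappa$ and $\eta\le1/(5\kappa^2\sqrt d)$. For all errors satisfying~\eqref{eq:error}, the iterates of Algorithm~\ref{alg:rd} obey
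\[
\EE\norm{Av^k-b}^2\le\Big(1-\frac1{2d\kappa^2}\Big)^k+10\,d\kappa^4\eta^2 .
\]
\end{theorem}
\begin{proof}
Write $r=Av^k-b$, $a=Ax$ and $\delta=\eta\kappa\le1/5$. By~\eqref{eq:error},
\[
\norm{\tilde a-a}\le\delta\norm{a},\qquad\norm{\tilde r-r}\le\delta(\norm{r}+1).
\]
The exact stepsize is $\tau^*=-\scp{r}{a}/\norm{a}^2$. The vectors $\tilde a/\norm{\tilde a}^2$ and $a/\norm{a}^2$ have distance $\norm{\tilde a-a}/(\norm{\tilde a}\norm{a})$, so
\[
|\tau_k-\tau^*|\,\norm{a}\le\frac{\delta}{1-\delta}(2\norm{r}+1).
\]
Together with $(2t+1)^2\le6t^2+3$ this gives
\[
\norm{r+\tau_ka}^2=\norm{r}^2-\frac{\scp{r}{a}^2}{\norm{a}^2}+(\tau_k-\tau^*)^2\norm{a}^2
\le(1+10\delta^2)\norm{r}^2-\frac{\scp{A^Tr}{x}^2}{\norm{A}^2\norm{x}^2}+5\delta^2 .
\]
The direction $x$ is independent of $r$, so the last fraction has conditional expectation at least $\norm{r}^2/(d\kappa^2)$. Also $10\delta^2\le1/(2d\kappa^2)$. The claim follows by taking expectations and summing a geometric series.
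\end{proof}

\subsection{General methods with few vectors}
\label{sec:lower}

In this subsection $m$ is a positive integer and
\begin{equation}\label{eq:parameters}
n=8m,\qquad q\ge544s,\qquad\nu=\rho^{-n}.
\end{equation}

\subsubsection{Choice of the errors}

The error will be a multiple of a polynomial $g$ with three properties. It has low degree, so that its norm in $\cL$ is moderate. It is almost orthogonal to the stored vectors at every point of $\TT$. And it is nowhere small on $\TT$. Counting dimensions gives the first two properties, and the work lies in the third.

\begin{lemma}\label{lem:error}
Assume~\eqref{eq:parameters}. For every subspace $V\subset\cL$ with $1\le\dim V\le s$ there is $g\in\cL$ with $\norm{g}\le\rho^m$ such that for all $z\in\TT$
\begin{align}
|\scp{v(z)}{g(z)}|&\le2\nu^2\norm{v}\quad\text{for all }v\in V_\CC,\label{eq:orthogonal}\\
|g(z)|&>\rho^{-4m}/16.\label{eq:large}
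\end{align}
It can be chosen as a Borel function of $V$.
\end{lemma}
\begin{proof}
\emph{Step 1: an auxiliary norm.} Let $(u^i)$ be an orthonormal basis of $V$, and let $W(z)$ be the matrix with rows $z^{n-1}u^i(1/z)^T$. It has at most $s$ rows and is a polynomial of degree at most $2n-1$ with real coefficients. For $|z|=2$ and $v=\sum_ic_iu^i$ with complex $c_i$, we have
\[
|W(z)^Tc|=2^{n-1}|v(1/z)|\le2^{n-1}\sum_j\rho^{|j|}|v_j|\le2^{n-1}\sqrt{2n}\,|c|\le\tfrac12\nu^{-2}|c| .
\]
For polynomials $g$ with values in $\CC^q$ define
\[
\norm{g}_*^2=\int_\TT\Big(|g(2z)|^2+\nu^{-4}|W(2z)g(2z)|^2\Big).
\]
Suppose that $g$ has real coefficients, degree at most $m$, and $\norm{g}_*=1$. Then $\sum_j4^j|g_j|^2\le1$, so $\norm{g}\le\rho^m$. The coefficients $a_j$ of $Wg$ satisfy $\sum_j4^j|a_j|^2\le\nu^4$, so $|W(z)g(z)|\le2\nu^2$ on $\TT$ by the Cauchy--Schwarz inequality. Since $u^i(1/z)=\overline{u^i(z)}$ on $\TT$, this implies~\eqref{eq:orthogonal}. It remains to find such a $g$ that satisfies~\eqref{eq:large}.

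\emph{Step 2: a determinant bound.} For $0\le j\le m$ let $M_j$ be the Gram matrix of the polynomials $(z/2)^le_i$, $0\le l\le j$, with respect to $\norm{\cdot}_*$. It is real. Define real positive definite $q\times q$ matrices $S_j$ by
\[
\scp{\xi}{S_j\xi}=\min\{\norm{g}_*^2:\ \deg g\le j,\ g(0)=\xi\},\qquad\xi\in\CC^q .
\]
Then $M_0=S_0\mgeq S_1\mgeq\dots\mgeq S_m$. Multiplication by $z/2$ preserves $\norm{\cdot}_*$. Hence the block of $M_j$ that belongs to the degrees $1,\dots,j$ equals $M_{j-1}$, and its Schur complement is $S_j$. It follows that
\[
\det M_m=\prod_{j=0}^m\det S_j\ge(\det S_m)^{m+1}.
\]
On the other hand $M_m=I+\nu^{-4}T^TT$, where $T$ represents multiplication by $W$ in the bases $(z/2)^le_i$. The matrix $T$ has at most $s(2n+m)=17sm$ rows, and $\norm{T}\le\frac12\nu^{-2}$ by Step~1. Thus $\det M_m\le(\nu^{-8})^{17sm}$, and
\begin{equation}\label{eq:detS}
(\det S_m)^{1/2}\le\nu^{-68s}=\rho^{544sm}\le\rho^{qm}.
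\end{equation}

\emph{Step 3: the minimizers have no zeros near $\TT$.} The minimizer in the definition of $S_m$ is linear in $\xi$. Write it as $F(z)\xi$, where $F$ is a matrix polynomial with real coefficients, degree at most $m$, and $F(0)=I_q$. Suppose that $F(\zeta)\xi=0$ with $\xi\ne0$ and $|\zeta|<2$. Then $\zeta\ne0$, and
\[
\frac{1-\bar\zeta z/4}{1-z/\zeta}\,F(z)\xi
\]
is a polynomial of degree at most $m$ with value $\xi$ at zero. The scalar factor has modulus $|\zeta|/2<1$ on the circle $|z|=2$, which contradicts minimality.

So $\det F(z)$ is a product of at most $qm$ factors $1-z/\zeta$ with $|\zeta|\ge2$, and $|\det F|\ge2^{-qm}\ge\rho^{-qm}$ on $\TT$. Put $G=FS_m^{-1/2}$ and $\Delta=\rho^{-2m}$. By~\eqref{eq:detS},
\[
\norm{G\xi}_*=|\xi|\quad\text{for all }\xi,\qquad|\det G(z)|\ge\Delta^q\quad\text{for }z\in\TT .
\]

\emph{Step 4: choice of $\xi$.} Let $\xi$ be uniformly distributed on the unit sphere of $\RR^q$. For a real positive definite $H$, computing the volume of $\{u:u^THu\le1\}$ in polar coordinates gives
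\[
\EE(\xi^TH\xi)^{-q/2}=(\det H)^{-1/2}.
\]
We apply this to $H=\re(G(z)^*G(z))$, for which $\xi^TH\xi=|G(z)\xi|^2$. This $H$ is the average of $G(z)^*G(z)$ and its complex conjugate, so $\det H\ge|\det G(z)|^2$ by concavity of $\log\det$. Hence $\EE|G(z)\xi|^{-q}\le\Delta^{-q}$ for every $z\in\TT$. By Fubini's theorem there is a real unit vector $\xi$ such that $g=G\xi$ satisfies
\[
\int_\TT|g|^{-q}\le\Delta^{-q}.
\]

On $\TT$ we have $|g'|\le(\sum_jj^24^{-j})^{1/2}<1$. The minimum $t$ of $|g|$ on $\TT$ is therefore positive, since otherwise the integral would diverge. Moreover $t\le1$, and $|g|\le2t$ on an arc of length $2t$. This gives $\frac t\pi(2t)^{-q}\le\Delta^{-q}$, and so
\[
t\ge(\Delta/4)^{q/(q-1)}>(\Delta/4)^2,
\]
which is~\eqref{eq:large}. The inequality is strict, so we may take for $\xi$ the first point of a fixed dense sequence in the sphere for which~\eqref{eq:large} holds. Since $G$ does not depend on the basis $(u^i)$, this defines a Borel function of $V$.
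\end{proof}

\subsubsection{Lower bound for the residual}

Let $K_k$ and $R_k$ be the numbers of evaluations and of random directions in the first $k$ steps of Algorithm~\ref{alg:general}.

\begin{theorem}\label{thm:main}
Let $\kappa\ge4$ and $0<\eta\le1$, and let $d,s,m$ be positive integers with
\[
\frac{2\log(128/\eta)}{\log\kappa}\le m\le\frac{d}{8704\,s}.
\]
There are a problem of dimension $d$ with $\cond(A)=\kappa$ and a rule for choosing errors subject to~\eqref{eq:error} with the following property. For every method with $s$ vectors and every $\theta\in(0,1)$, with probability at least $1-\theta$,
\begin{equation}\label{eq:main}
\norm{Av^k-b}\ge\sqrt\theta\,\exp\Big(-\frac{K_k}{\kappa^{2m}}-\frac{34\,m\,R_k}{d}\Big)-\frac1{\kappa^{2m}}\qquad\text{for all }k .
\end{equation}
For a Krylov method with $s$ vectors, \eqref{eq:main} holds on every run with $\theta=1$ and $R_k=0$.
\end{theorem}
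\begin{proof}
Put $n=8m$ and $q=\lfloor d/(16m)\rfloor$. Then~\eqref{eq:parameters} holds, $q\ge d/(17m)$ and $\rho^m\ge128/\eta$. By Remark~\ref{rem:padding} we may work in $\cL$ with $A=A_{n,q}$. Let $b$ be the constant polynomial $e_1$. An evaluation at $x\in V_k$ is answered by
\[
w=Ax+\gamma\norm{x}\,g,\qquad\gamma=128\rho^{1-2m}\le1,
\]
where $g$ is given by Lemma~\ref{lem:error} for $V=V_k$. This satisfies~\eqref{eq:error}, because $\gamma\norm{g}\le128\rho^{1-m}\le\eta\rho$.

\emph{Step 1: certificates.} For $v\in\cL_\CC$ and $z\in\TT$ put
\[
v[z]=(v(z),\,\nu v)\in\CC^q\oplus\cL_\CC,\qquad V[z]=\{v[z]:v\in V_\CC\}.
\]
The second component ensures that $\norm{v[z]}\ge\nu\norm{v}$. In particular, the orthogonal projection onto $V[z]$ is continuous in $z$. For a subspace $V$ containing $b$, we call a continuous function $y$ on $\TT$ with $y(z)\in V[z]$ a \emph{certificate} if
\[
\scp{y(z)}{b[z]}=1\qquad\text{and}\qquad z\mapsto\scp{y(z)}{v[z]}\ \text{ is a polynomial in $z$ for each }v\in V .
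\]
The polynomial may have any degree, but no negative powers. We call $Y=\int_\TT\norm{y}^2$ the size of the certificate. The space $V_0$ has the certificate $b[z]/\norm{b[z]}^2$, of size $Y_0\le1$.

A certificate bounds the residual from below. Let $v\in V$ and $r=b-Av$, and suppose that $\norm{r}\le1$, so that $\norm{v}\le2\rho$. The function $\scp{y(z)}{b[z]-zv[z]}$ has the form $1-zp(z)$ with a polynomial $p$, so its mean value is one. By the Cauchy--Schwarz inequality, \eqref{eq:wrap} and $\int_\TT|r|^2\le\norm{r}^2$,
\[
Y^{-1/2}\le\Big(\int_\TT\norm{b[z]-zv[z]}^2\Big)^{1/2}\le\norm{r}+2\rho\nu\norm{v}+\nu(1+\norm{v})\le\norm{r}+6\kappa\nu .
\]
Since $6\kappa\nu=6\kappa^{1-4m}\le\kappa^{-2m}$, we conclude that
\begin{equation}\label{eq:certificate}
\norm{Av-b}\ge\min\{1,Y^{-1/2}\}-\kappa^{-2m}\qquad\text{for all }v\in V .
\end{equation}

\emph{Step 2: updating a certificate.} Let $y$ be a certificate for $V=V_k$ of size $Y_k$, and let $w$ be the new vector. In case (E) let $x$ be the input, and in case (R) put $x=0$. Define
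\[
h(z)=w[z]-z\,x[z],
\]
and split $h=h^\parallel+h^\perp$ with $h^\parallel(z)\in V[z]$ and $h^\perp(z)\perp V[z]$. If $h^\perp$ has no zero, put
\[
y'=y-\frac{\scp{h}{y}}{\norm{h^\perp}^2}\,h^\perp .
\]
Then $\scp{y'}{v[z]}=\scp{y}{v[z]}$ for $v\in V$, and $\scp{y'}{h}=0$. Hence $\scp{y'}{w[z]}=z\scp{y}{x[z]}$ is a polynomial as well. The orthogonal projection of $y'(z)$ onto $V_{k+1}[z]$ is therefore a certificate for $V_{k+1}$, whichever subspace the method chooses. Since $y\perp h^\perp$, its size satisfies
\begin{equation}\label{eq:update}
Y_{k+1}\le Y_k+\int_\TT\frac{|\scp{y}{h}|^2}{\norm{h^\perp}^2}.
\end{equation}

\emph{Step 3: evaluations.} If $x=0$, then $w=0$ and we simply project $y$. Otherwise we may scale $x$ and $w$ so that $\norm{x}=1$, and then $\norm{w}\le2\rho$. We have
\[
h(z)=(\gamma g(z),0)+e(z),\qquad e(z)=\big((Ax)(z)-zx(z),\ \nu(w-zx)\big),
\]
and $\norm{e(z)}\le2\rho\nu+(2\rho+1)\nu\le5\rho\nu$ by~\eqref{eq:wrap}. For $v\in V_\CC$, inequality~\eqref{eq:orthogonal} gives
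\[
|\scp{v[z]}{h(z)}|\le2\nu^2\norm{v}+5\rho\nu\norm{v[z]}\le6\rho\nu\norm{v[z]} .
\]
Thus $\norm{h^\parallel}\le6\rho^{1-8m}$. By~\eqref{eq:large},
\[
\norm{h}\ge8\rho^{1-6m}-5\rho^{1-8m}\ge6\rho^{1-6m}.
\]
So $\norm{h^\parallel}\le\kappa^{-m}\norm{h}$ everywhere on $\TT$, and $h^\perp$ has no zero. Since $|\scp{y}{h}|\le\norm{y}\norm{h^\parallel}$, we get from~\eqref{eq:update} that
\begin{equation}\label{eq:stepE}
Y_{k+1}\le\frac{Y_k}{1-\kappa^{-2m}}\le Y_k\exp(2\kappa^{-2m}).
\end{equation}

\emph{Step 4: random directions.} Now $h(z)=w[z]$, and $w_j=\rho^{-|j|}\xi_j$ with independent $\xi_j\sim\cN(0,I_q)$. Almost surely $w\notin V$, and then $h^\perp$ has no zero because of the second component of $w[z]$. Fix $z$ and condition on the past.

For all $v\in\cL_\CC$ we have $\norm{v[z]}^2\le(\sum_j\rho^{-2|j|}+\nu^2)\norm{v}^2\le2\norm{v}^2$. So $\scp{y}{h}$ is a linear function of $w$ with second moment at most $2\norm{y}^2$, and
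\[
\EE|\scp{y}{h}|^4\le3\,(2\norm{y}^2)^2 .
\]
The real and imaginary parts of the vectors $v(z)$, $v\in V$, span a subspace of $\RR^q$ of dimension at most $2s$. Let $\Pi$ be a real orthogonal projection of rank $q-2s$ that annihilates it. Then
\[
\norm{h^\perp(z)}\ge|\Pi w(z)|\ge|\Pi\re w(z)| .
\]
The vector $\re w(z)$ has distribution $\cN(0,a^2I_q)$, where $a\ge1$ because of the term $j=0$. The second inverse moment of the $\chi^2$ distribution therefore gives $\EE\norm{h^\perp}^{-4}\le(q-2s-4)^{-2}$. By the Cauchy--Schwarz inequality,
\[
\EE\frac{|\scp{y}{h}|^2}{\norm{h^\perp}^2}\le\frac{2\sqrt3\,\norm{y}^2}{q-2s-4}\le\frac4q\norm{y}^2 .
\]
Integration over $\TT$ shows that the conditional expectation of $Y_{k+1}$ is at most $Y_k\exp(4/q)$.

\emph{Step 5: conclusion.} By Steps 3 and 4,
\[
Y_k\exp(-2\kappa^{-2m}K_k-4R_k/q)
\]
is a nonnegative supermartingale with initial value at most one. By the maximal inequality, it stays at most $1/\theta$ for all $k$ with probability at least $1-\theta$. Now~\eqref{eq:main} follows from~\eqref{eq:certificate} and $2/q\le34m/d$. For a Krylov method only the deterministic bound~\eqref{eq:stepE} is needed, so we can take $\theta=1$.
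\end{proof}

\begin{remark}
The right-hand side enters the proof only through $Y_0$. Let $d=16mq$ and let $b=w/\norm{w}$ with $w\sim\cN(0,I_d)$. As in Step~4, $\EE\norm{w[z]}^{-2}\le1/(q-2)$. Since $b$ and $\norm{w}$ are independent, $\EE Y_0\le(d-2)/(q-2)\le17m$. So for a uniformly random $b$, the bound~\eqref{eq:main} holds with probability at least $1-\theta$ after replacing $\sqrt\theta$ by $\sqrt{\theta/(17m)}$.
\end{remark}

\subsection{Sharpness of the threshold}
\label{sec:upper}

Theorem~\ref{thm:main} applies when $\eta$ is larger than $\kappa^{-cd/s}$. We now show that no bound of this kind holds when $\eta$ is much smaller than $\kappa^{-6d/s}$. The method below computes its coefficients from $A$, as Algorithm~\ref{alg:general} permits. Its purpose is to locate the threshold, and we do not propose it as a practical solver.

\begin{theorem}\label{thm:upper}
Let $\kappa\ge4$, $0<\eta<1$, $1\le s\le d$ and $K=\max\{6,\lceil2\log(s/\eta^2)/\log\kappa\rceil\}$. There is a method with $s+2$ vectors, $s$ random directions and at most $K$ evaluations with the following property. For every problem with $\cond(A)\le\kappa$, with probability at least $1/2$, its last iterate $v$ satisfies
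\[
\norm{Av-b}\le35K^2d\,\kappa^{1+6d/s}\,\eta
\]
for all errors subject to~\eqref{eq:error}.
\end{theorem}
\begin{proof}
By scaling we may assume $\norm{A}=1$. We may also assume $\eta K\le1$, since otherwise $v=0$ will do. Put $\Gamma=\kappa^{6d/s}$.

\emph{Step 1: a short relation in a random block Krylov space.} Let $X\in\RR^{d\times s}$ have independent standard normal columns $x_1,\dots,x_s$. We claim that with probability at least $3/4$ there are $c_0,\dots,c_K\in\RR^s$ with
\begin{equation}\label{eq:relation}
(c_0)_s=1,\qquad\norm{c_i}\le\Gamma,\qquad\norm[\Big]{\sum_{i=0}^KA^iXc_i}\le\Gamma\eta .
\end{equation}
Define
\[
W_k=\eta^2I+\sum_{i=0}^{k-1}A^iXX^T(A^i)^T,\qquad W_k'=W_{k+1}-XX^T,\qquad H_k=I+X^T(W_k')^{-1}X .
\]
Since $AA^T\mleq I$, we have $W_k'\mgeq AW_kA^T$. With $|\det A|\ge\kappa^{-d}$ this yields
\[
\det H_k=\frac{\det W_{k+1}}{\det W_k'}\le\kappa^{2d}\,\frac{\det W_{k+1}}{\det W_k}.
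\]
The matrices $H_k$ decrease with $k$. Multiplying over $k<K$ therefore gives
\[
(\det H_K)^K\le\kappa^{2dK}\det(W_K/\eta^2).
\]
By the choice of $K$, we have $\EE W_K/\eta^2\mleq(1+Ks/\eta^2)I\mleq\kappa^KI$. Jensen's inequality now shows that $\EE\log\det H_K\le3d\log\kappa$.

Put $\omega_l=1/(H_K^{-1})_{ll}\ge1$. Hadamard's inequality for $H_K^{-1}$ gives $\prod_l\omega_l\le\det H_K$. The $\omega_l$ are identically distributed, so $\EE\log\omega_s\le3(d/s)\log\kappa$. By Markov's inequality, $\omega_s\le\Gamma^2$ with probability at least $3/4$. With the matrix $B=(x_1,\dots,x_{s-1},AX,\dots,A^KX)$, Cramer's rule gives
\[
\omega_s=\frac{\det(\eta^2I+BB^T+x_sx_s^T)}{\det(\eta^2I+BB^T)}
=1+x_s^T(\eta^2I+BB^T)^{-1}x_s
=1+\min_c\Big(\norm{c}^2+\frac{\norm{x_s+Bc}^2}{\eta^2}\Big).
\]
The minimizer provides the coefficients in~\eqref{eq:relation}.

\emph{Step 2: hiding the solution in the block.} The method draws and stores $s$ random directions, the columns of a matrix $Z$. Let $\hat v=A^{-1}b$ and
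\[
X=Z+\frac1{4\kappa}\hat ve_s^T .
\]
The shift has norm at most $1/4$. By Pinsker's inequality, the laws of $X$ and $Z$ have total variation distance at most $1/8$. By Markov's inequality, $\norm{Z}\le4d$ with probability at least $15/16$. So with probability at least $1-\frac14-\frac18-\frac1{16}>\frac12$, we have both $\norm{Z}\le4d$ and~\eqref{eq:relation} for this $X$.

On this event put $c_{K+1}=0$ and
\[
u_i=-4\kappa Zc_i-(c_{i+1})_s\,b,\qquad v^*=\sum_{i=0}^KA^iu_i .
\]
Then $\hat v-v^*=4\kappa\sum_iA^iXc_i$, so $\norm{\hat v-v^*}\le4\kappa\Gamma\eta$. Each $u_i$ is a combination of stored vectors, and $\norm{u_i}\le17d\kappa\Gamma$.

\emph{Step 3: evaluation.} The method computes $v^*$ by Horner's rule, with one further vector and $K$ evaluations. Each evaluation applies a matrix $A+E$ with $\norm{E}\le\eta$. The result $v$ therefore satisfies
\[
\norm{v-v^*}\le\big((1+\eta)^K-1\big)\sum_{i=1}^K\norm{u_i}\le34K^2d\kappa\Gamma\eta .
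\]
The claim follows from $\norm{Av-b}\le\norm{v-v^*}+\norm{v^*-\hat v}$.
\end{proof}

\begin{corollary}\label{cor:threshold}
There are absolute constants $c,C>0$ such that the following holds for $\kappa\ge4$, $1\le s\le d$ and $0<\eta\le c/\kappa$.
\begin{enumerate}
\item Let $s\log(1/\eta)\le c\,d\log\kappa$. Then there are a problem with $\cond(A)=\kappa$ and admissible errors such that, during the first $\kappa^{cd/s}$ evaluations, every Krylov method with $s$ vectors has residual at least $0.99$. During the same time, every method with $s$ vectors and at most $s$ random directions has residual at least $0.49$ with probability at least $3/4$.
\item Let $s\log(1/\eta)\ge C\,d\log\kappa$, $s\ge3$ and $\eta\le c(d\kappa)^{-8}$. Then some method with $s$ vectors, at most $s$ random directions and at most $C\log(1/\eta)$ evaluations reaches the residual $\sqrt\eta$ with probability at least $1/2$, on every problem with $\cond(A)\le\kappa$ and for all admissible errors.
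\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim take $m=\lfloor d/(8704s)\rfloor$. For small $c$ this satisfies the hypothesis of Theorem~\ref{thm:main}, and $m\ge cd/s$. In~\eqref{eq:main} we then have $K_k\kappa^{-2m}\le\kappa^{-m}\le128^{-2}$ and $34mR_k/d\le1/256$. Take $\theta=1$ and $\theta=1/4$, respectively.

For the second claim apply Theorem~\ref{thm:upper} with $s-2\ge s/3$ in place of $s$. Here $K=O(\log(1/\eta))$. For $C\ge72$ we have $\kappa^{18d/s}\le\eta^{-1/4}$, and for small $c$ we have $35K^2d\kappa\le\eta^{-1/4}$.
\end{proof}

\section{Permanent stagnation}
\label{sec:forever}

The bound~\eqref{eq:main} still allows convergence after exponentially many steps. If the dimension is larger by another factor of order $\log(1/\eta)/\log\kappa$, even this can be excluded. We choose the errors so that the method runs exactly as it would on the shift of an infinite sequence. A finite dimension suffices because directions that the method has discarded can be used again.

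\begin{theorem}\label{thm:forever}
Let $\kappa\ge4$ and $0<\eta<1/\kappa$. Let $n$ be a positive integer with $\kappa^{(n+1)/2}\ge2/\eta$, and let $d\ge4n^2(s+1)$. Then there is a problem of dimension $d$ with $\cond(A)=\kappa$ such that for every Krylov method with $s$ vectors there are errors subject to~\eqref{eq:error} with
\[
\norm{Av^k-b}\ge\frac{1-\eta\kappa}{1+\eta\kappa}\qquad\text{for all }k\ge0 .
\]
A suitable $n$ exists whenever $16(s+1)\log^2(2/\eta)\le d\log^2\kappa$.
\end{theorem}
\begin{proof}
Put $N=2n$ and $q=N(s+1)$. By Remark~\ref{rem:padding} we may work with $A=A_{n,q}$. We number the coefficients of $v\in\cL$ modulo $N$ by $j=0,\dots,N-1$, so that $v_j$ has weight $\rho^{\min(j,N-j)}$. Put
\[
\alpha=\Big(\sum_{j=0}^{N-1}\rho^{2\min(j,N-j)}\Big)^{-1/2}\le\rho^{-n}.
\]
Let $(\delta_i)$ be the standard basis of the real space $\ell^2(\mathbb Z)$, and let $U$ be the shift $U\delta_i=\delta_{i+1}$. For a finite-dimensional subspace $F$ put
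\[
D(F)=F+U^{-1}F+\dots+U^{1-N}F .
\]
Every linear isometry $J:D(F)\to\RR^q$ defines a linear isometry $T:F\to\cL$ by
\[
(Tf)_j=\alpha J(U^{-j}f),\qquad j=0,\dots,N-1 .
\]
We start with $F_0=\RR\delta_0$ and $J\delta_{-j}=e_{j+1}$, and we define $b=T\delta_0$.

We maintain the following invariant. There are a subspace $F_k\subset\spn\{\delta_i:i\ge0\}$ containing $\delta_0$ and an isometry $J$ on $D(F_k)$ such that $T\delta_0=b$ and $TF_k=V_k$.

Let $x=Tf$ with $f\in F_k$, and put $F'=F_k+\RR Uf$. Since $\dim D(F')\le N(s+1)=q$, we can extend $J$ to an isometry on $D(F')$. This extends $T$ to $F'$. The vectors $T(Uf)$ and $Ax$ have the same coefficients for $j=1,\dots,N-1$. The coefficient $j=0$ has weight one, so
\begin{equation}\label{eq:intertwine}
\norm{T(Uf)-Ax}=\alpha\norm{Uf-U^{1-N}f}\le2\rho^{-n}\norm{x}\le\eta\norm{A}\norm{x}.
\end{equation}
Hence we may answer an evaluation at $x$ by $w=T(Uf)$. The method then chooses $V_{k+1}\subset TF'$. We put $F_{k+1}=T^{-1}V_{k+1}$ and restrict $J$ to $D(F_{k+1})$, which restores the invariant.

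To bound the residual $r=b-Av^k$, write $v^k=Tf$ and apply~\eqref{eq:intertwine} with $x=v^k$. Since $Uf\perp\delta_0$,
\[
1\le\norm{\delta_0-Uf}=\norm{b-T(Uf)}\le\norm{r}+\eta\norm{A}\norm{v^k}\le\norm{r}+\eta\kappa(1+\norm{r}).
\]
This is the claimed bound. For the last statement take $n=\lceil2\log(2/\eta)/\log\kappa\rceil-1$.
\end{proof}

\section{Comparison of the solvers}
\label{sec:comparison}

We now insert numbers into the bounds. No numerical experiments are involved.

\begin{example}[Errors at the level of double precision]
Take $\eta=2^{-53}$ and $s=15$. Table~\ref{tab:double} lists three instances of Theorem~\ref{thm:forever}, together with the limiting accuracy $\sqrt{10d}\,\kappa^2\eta$ of RD from Theorem~\ref{thm:rd}. In the first row the matrix has condition number $4$, and $105$ exact evaluations would solve the system. All statements are invariant under orthogonal changes of basis, so they hold equally for dense matrices $QAQ^T$.
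\end{example}

\begin{table}[htb]
\centering
\begin{tabular}{rrrcc}
\toprule
$\kappa$ & $n$ & $d$ & any Krylov method, all $k$ & RD, $k\to\infty$\\
\midrule
$4$ & $53$ & $179\,776$ & $\ge1-10^{-12}$ & $\le2.4\cdot10^{-12}$\\
$64$ & $17$ & $18\,496$ & $\ge1-10^{-12}$ & $\le2.0\cdot10^{-10}$\\
$4096$ & $8$ & $4096$ & $\ge1-10^{-12}$ & $\le3.8\cdot10^{-7}$\\
\bottomrule
\end{tabular}
\caption{Proven bounds on the residual under worst-case errors for $\eta=2^{-53}$ and $s=15$. For RD the bound refers to the root mean square.}
\label{tab:double}
\end{table}

\begin{example}[Number of random directions]\label{ex:directions}
Let $\kappa=4$, $m=\lceil\log_2(128/\eta)\rceil$ and $s\le d/(8704m)$. Suppose that a residual $\varepsilon$ with $102\sqrt d\,\eta\le\varepsilon\le1/20$ is to be reached with probability at least $1/2$. By Theorem~\ref{thm:rd} and Markov's inequality, RD achieves this with $\lceil64\,d\log(2/\varepsilon)\rceil$ random directions.

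Now consider any method with $s$ vectors that achieves it on the problem of Theorem~\ref{thm:main}, using at most $R$ random directions and at most $\eta^{-4}$ evaluations. Since $\kappa^{-2m}\le\eta^4$, the bound~\eqref{eq:main} with $\theta=1/4$ gives $2\varepsilon\ge\frac12\exp(-1-34mR/d)$. Hence
\[
R\ge\frac{d}{34m}\log\frac1{11\varepsilon}.
\]
So occasional random restarts do not rescue a Krylov method. Up to a factor $O(\log(1/\eta))$, it needs as many random directions as RD.
\end{example}

The results have the following limitations.
\begin{enumerate}
\item The errors in Theorems~\ref{thm:main} and~\ref{thm:forever} depend on the run. The theorems show what cannot be proved from~\eqref{eq:error}. They do not predict a particular floating-point computation, such as the experiments in~\cite{lst}. They also cannot hold for independent errors that are uniformly distributed on a sphere. In that case the difference of two evaluations at the same vector is a uniformly distributed direction, so a Krylov method in our sense could imitate RD.
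\item Algorithm~\ref{alg:general} does not cover methods that create new directions in other ways, for example from coordinate vectors. A fixed preconditioner has to be regarded as part of $A$.
\item The constants in Corollary~\ref{cor:threshold} are far apart, and its second part relies on unrestricted coefficients. We do not know whether permanent stagnation occurs in the whole range $s\log(1/\eta)\le c\,d\log\kappa$.
\end{enumerate}

\end{document}
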